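# How Much Space Can Circumscription Save? Exponential Upper Bounds and Black-Box Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Circumscription is super-polynomially more compact than Propositional Logic (PL), unless the polynomial hierarchy collapses. We study how large this advantage can be. Let $T$ be a polynomial-size formula over $n$ letters. Up to polynomial factors, we translate the circumscription of $T$ into PL in size $2^{n/2}$ preserving models, in size $\varphi^n$ preserving logical equivalence ($\varphi$ is the golden ratio), and in size $2^{0.48n}$ preserving theorems. These bounds are unconditional and allow fixed letters, varying letters and priorities. The first exponent is optimal among translations that use $T$ as a black box, even with unlimited preprocessing. The second is optimal among black-box translations that evaluate $T$ only at or below the interpretation being checked, as McCarthy's schema does. For the third we prove a black-box lower bound of $2^{n/3}$, which leaves a gap. For Skeptical Belief Revision the optimal black-box, theorem-preserving size is $2^{n/2}$. Hence two formalisms in the same space efficiency classes can have different black-box exponents.

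## 1. Introduction

A nonmonotonic formalism may express in a few symbols what classical logic can only express at length. The natural measure of this saving is the size of the best translation into classical logic. In this paper we study that size for propositional circumscription, whose models are the minimal models of a formula.

A translation must reject every model that is not minimal, and it has two ways of doing so.

**Example 1** *Let $T=(alarm\vee fault)\wedge(fault\vee leak)$. The model $\{alarm,fault\}$ is not minimal. A translation can discover this by evaluating a copy of $T$ in which $alarm$ is false. Alternatively, it can store the fact that $\{fault\}$ is a model and reject all its proper supersets.*

Applied exhaustively to $n$ letters, either method gives a bound of about $2^n$. We show that suitable combinations of evaluation and storage do exponentially better.

### 1.1 State of the Art

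Cadoli, Donini, Schaerf, and Silvestri (1997) proved that circumscription has no polynomial-size translation into PL unless the polynomial hierarchy collapses. Gogic, Kautz, Papadimitriou, and Selman (1995) obtained related separations for translations that keep exactly the same models.

Cadoli, Donini, Liberatore, and Schaerf (2000) placed these results in a general framework. They introduced model-preserving and theorem-preserving reductions, in which a circuit may rewrite the interpretation or the query, and they classified formalisms under both. Circumscription and Skeptical Belief Revision (SBR) receive the same classification: model-coNP-complete and thm-$\Pi^p_2$-complete.

These results distinguish polynomial from super-polynomial growth. The general translations we know of have worst-case bounds of about $2^n$. Examples are loop formulae (Lee & Lin, 2004) and the expansion with one copy of $T$ for each set of letters (Janota, Grigore, & Marques-Silva, 2010).

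### 1.2 Goal

We ask how far the separation between circumscription and PL can be strengthened. Can "super-polynomial" be replaced by "about $2^n$"? If not, what is the right base of the exponential? Does it depend on what the translation preserves, and is it shared by formalisms in the same class?

### 1.3 Results

We ignore factors polynomial in $n$ and in the size of the knowledge base. All upper bounds are unconditional. All lower bounds concern *black-box* translations, which may depend arbitrarily on the knowledge base but must work when its formulae are given as oracles.

1. Models of a circumscription can be preserved in size $2^{n/2}$. This is optimal for black-box translations.
2. Logical equivalence can be preserved in size $\varphi^n$, where $\varphi=(1+\sqrt5)/2$. The base is optimal for black-box formulae that are *local*, meaning that they evaluate $T$ only at or below their input.
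3. Theorems can be preserved in size $2^{0.48n}$, and black-box translations need $2^{n/3}$.
4. Theorems of SBR can be preserved in size $2^{n/2}$. This is optimal for black-box translations.

Some restriction on the lower bounds is to be expected, since without one they would give super-polynomial circuit or formula lower bounds for NP.

### 1.4 Outline

Section 2 fixes the definitions. Sections 3, 4 and 5 treat the preservation of models, equivalence and theorems. Section 6 applies the results to priorities, belief revision and clausal entailment. Section 7 discusses the origin of the techniques and what remains open.

## 2. Notations and Assumptions

The alphabet $L$ has $n$ letters, and an interpretation is the set of its true letters. The alphabet is partitioned into minimized letters $P$, fixed letters $Q$ and varying letters $Z$. We put $X=P\cup Q$.

We write $N\preceq M$ if $N\cap P\subseteq M\cap P$ and $N\cap Q=M\cap Q$, and $N\prec M$ if moreover the inclusion is strict. The models of $CIRC(T;P;Z)$ are the models $M$ of $T$ such that no model $N$ of $T$ satisfies $N\prec M$. We write $CIRC(T)$ when $P=L$.

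An interpretation $v$ is *void* if no model $N$ of $T$ satisfies $N\preceq v$. Therefore

$$M\models CIRC(T;P;Z)\iff M\models T\text{ and }(M\cap X)\setminus\{p\}\text{ is void for all }p\in M\cap P. \tag{1}$$

The size of a formula is its number of nodes. The size of a circuit is its number of gates, including inputs, outputs and any nondeterministic guesses. Ordinary gates have fan-in at most two. The notations $O^*$ and $\Omega^*$ hide factors polynomial in $n$. In lower bounds, $n$ is sufficiently large.

**Definition 1 (Translations)** *A translation of a knowledge base $KB$ into PL is:*

- *equivalence-preserving, if it is a formula $F$ over $L$ with the same models as $KB$;*
- *model-preserving, if it is a formula $F$ and a circuit $g$ such that $M\models KB$ iff $g(M)\models F$;*
- *theorem-preserving, if it is a formula $F$ and a map $g$, either the identity or a circuit, such that $KB\vdash\psi$ iff $F\vdash g(\psi)$ for queries $\psi$ over $L$.*

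*Its size is the size of $F$ plus that of the circuit, if there is one.*

The last two notions are Definitions 8 and 9 of Cadoli et al. (2000) without the polynomial bound. Our theorem-preserving upper bounds for circumscription and SBR use the identity and hold for all queries. The lower bounds require correctness on clauses only.

**Definition 2 (Black box)** *Let $T$ be any Boolean function on $L$. A $T$-gate has $n$ arguments, returns the value of $T$ on them, and counts as one gate. A black-box translation may use $T$-gates in $F$ and $g$, while the queries output by $g$ remain ordinary formulae. A formula or circuit is local if, on every input $M$, each $T$-gate receives some $N\preceq M$.*

A black-box translation may be chosen after inspecting the whole truth table of $T$. The instances of McCarthy's (1980) schema for $CIRC(T)$ can be written with subformulae $T(p_1\wedge\Phi_1,\dots,p_n\wedge\Phi_n)$. Every formula that uses $T$ only in this way is local, however the occurrences are combined or nested.

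**Lemma 1** *For sizes $2^{O(n)}$, the following hold up to factors polynomial in $n$, with or without $T$-gates.*

1. *The least size of a model-preserving translation of $KB$ is the least size of a circuit recognizing its models.*
2. *The least size of a theorem-preserving translation is the least size of a nondeterministic circuit recognizing its models.*

*Proof.* Given a circuit, introduce a letter for each gate. Let $F$ state that all gates are evaluated correctly and the output is true. The models of $F$, restricted to $L$, are those of $KB$. Thus $F$ preserves theorems with the identity map. If the circuit is deterministic, then $F$ also preserves models, with $g$ computing the gate values.

Conversely, a model-preserving translation gives the circuit $F(g(M))$. For a theorem-preserving one, let $\psi_M$ be the clause that is false only in $M$. Then $M\models KB$ iff $F\wedge\neg g(\psi_M)$ is satisfiable. Compute the string $g(\psi_M)$. Guess a value for each letter of $F$ and for each occurrence of a letter in that string. Check consistency by sorting, and evaluate both formulae. The operations on strings take quasi-linear time on a multitape machine, so they have quasi-linear circuits (Pippenger & Fischer, 1979). ∎

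We often use the fact that, for $S\le2^n$, there are $2^{O(n^2S)}$ circuits of size at most $S$. This remains true with nondeterminism and with $O(n)$ kinds of $n$-ary oracle gates.

## 3. Preserving Models

By (1), it suffices to recognize void sets. We store a short list of void sets such that, below any void set, few sets are left undecided by the list. The difficulty is to find those few sets without comparing each candidate with each entry of the list.

**Lemma 2** *For every integer $1\le\tau\le2^n$, the void subsets of $X$ are recognized by a local circuit with at most $\tau$ $T$-gates and $O(n^5(\tau+2^n/\tau))$ other gates.*

*Proof.* If $\tau<2^{|Z|}$, then $2^{|X|}<2^n/\tau$ and a table suffices. Otherwise let $t=\lfloor\tau/2^{|Z|}\rfloor$.

*The list.* Given void sets $E_1,\dots,E_r\subseteq X$, call $u\subseteq X$ *open* if there is no $i$ with $u\preceq E_i$. Let $\mathcal O(v)$ be the family of open sets $u\preceq v$.

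Start with the empty list. While some void $v\subseteq X$ has $|\mathcal O(v)|>t$, append $v$. Each step removes more than $t$ open sets, so the final length satisfies
$$r\le2^{|X|}/t\le2^{n+1}/\tau .$$
For every model $N$ of $T$, the set $N\cap X$ is open. Hence

$$v\text{ is void}\iff|\mathcal O(v)|\le t\ \text{ and }\ u\cup z\not\models T\text{ for all }u\in\mathcal O(v),\ z\subseteq Z. \tag{2}$$

*Finding the open sets.* On input $v$, compute
$$R(v)=\{E_i\cap v\mid E_i\cap Q=v\cap Q\}.$$
We claim that, for every $u\subseteq X$ with $u\preceq v$,

$$u\text{ is open}\iff u\notin R(v)\ \text{ and }\ u\cup\{p\}\text{ is open for all }p\in v\setminus u. \tag{3}$$

If the right-hand side fails, then $u\preceq E_i$ for some $i$. Conversely, let $u\preceq E_i$. Then $u\subseteq E_i\cap v\in R(v)$. Either $u=E_i\cap v$, or any $p\in(E_i\cap v)\setminus u$ gives $u\cup\{p\}\preceq E_i$. This proves (3).

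Let $\mathcal O_j$ consist of the sets $u\in\mathcal O(v)$ with $|v\setminus u|=j$. Then $\mathcal O_0=\{v\}\setminus R(v)$. Form the multiset of all $u\setminus\{p\}$ with $u\in\mathcal O_j$ and $p\in u\cap P$. By (3), a set belongs to $\mathcal O_{j+1}$ exactly when it occurs $j+1$ times in this multiset and does not occur in $R(v)$. Only equality tests between sets remain.

*The circuit.* Keep each $\mathcal O_j$ in $t$ slots with validity bits. To obtain the next level, sort the multiset together with $R(v)$, tagging each record with its origin. One scan marks one copy of each surviving set, and a second sort moves the marked records to the front. Reject if there are more than $t$. At the end, gather all levels into $t$ slots by another sort, again rejecting on overflow. These rejections are correct by (2).

Batcher's (1968) network sorts $\ell$ records with $O(\ell\log^2\ell)$ comparators. Here $\ell=O(nt+r)$ and records have $O(n)$ bits, so all levels together cost $O(n^4(nt+r))$ gates. Finally, test (2) with $t2^{|Z|}\le\tau$ $T$-gates. Unused slots are filled with $v$ and their results are ignored, so the circuit is local. ∎

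**Theorem 1** *For every integer $1\le\tau\le2^n$, the models of $CIRC(T;P;Z)$ are recognized by a local circuit with at most $n\tau+1$ $T$-gates and $O^*(\tau+2^n/\tau)$ other gates. If $T$ is a formula or circuit of size $s$, its circumscription has a model-preserving translation of size*
$$O^*\big(s+\sqrt{s\,2^n}\big).$$

*Proof.* Apply (1), with one copy of the circuit of Lemma 2 for each $p\in P$. For the second statement take $\tau=\lceil\sqrt{2^n/s}\,\rceil$, replace each $T$-gate by a copy of $T$, and apply Lemma 1. ∎

The next theorem shows that this trade-off is optimal, up to polynomial factors, for all $\tau\le2^{n/2}$.

**Theorem 2** *For every integer $1\le t\le2^{n/2}$ there is a Boolean function $T$ such that every circuit for $CIRC(T)$ with at most $t$ $T$-gates has size $\Omega(2^n/(n^3t))$. In particular, black-box model-preserving translations need size $\Omega^*(2^{n/2})$ in the worst case.*

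*Proof.* Let $d$ be least such that $D=2^d-1\ge11t$. Then $2^d\le22t$. Split $L$ into a set $V$ of $d$ letters and its complement $U$. A *row* is a subset of $U$ of size $\lfloor|U|/2\rfloor$. The number of rows is $\kappa\ge2^n/(22nt)$.

For each row $I$, choose independently a uniform proper subset $y_I$ of $V$ and a uniform bit $b_I$. The models of $T$ are all sets $I\cup V$, and the sets $I\cup y_I$ with $b_I=1$. Rows are pairwise incomparable, so $I\cup V$ is minimal iff $b_I=0$.

Fix a circuit with at most $t$ $T$-gates, and run it on all inputs $I\cup V$ in a fixed order. This evaluates $T$ at most $\kappa t$ times. Row $I$ is *found* when $T$ is first evaluated at $I\cup y_I$. Put $q=\lceil\kappa/2\rceil$.

Fix the bits $b_I$, and suppose that at least $q$ rows are found. Record the positions in the run at which the first $q$ are found. These positions allow us to replay the run up to the last of them: at any other position, the argument is either a point already found or not of the form $I\cup y_I$, so the answer is known. The positions therefore determine $q$ rows and their sets $y_I$. It follows that at least $q$ rows are found with probability at most
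$$\binom{\kappa t}{q}D^{-q}\le(2et/D)^q\le2^{-q}.$$

Now condition on all the $y_I$ and on a run that finds fewer than $q$ rows. The outputs are determined, while the bits of at least $\kappa/2$ rows are still independent and uniform. All outputs are correct with probability at most $2^{-\kappa/2}$.

A fixed circuit is thus correct with probability at most $2^{1-\kappa/2}$. A union bound excludes all circuits of size at most $\varepsilon\kappa/n^2$, for a constant $\varepsilon>0$. For the last statement take $t=\lfloor2^{n/2}\rfloor$, and note that a circuit with more than $t$ $T$-gates has size greater than $t$. ∎

The same construction shows what a better translation of any kind would imply. Let $H(x,y)$ be a formula with $|x|=|y|=k$. Encode $x$ as a row by appending its number of zeros in binary, which makes the rows incomparable. Let $V$ consist of the letters of $y$ and one more. Take as models each row together with $V$, and each row together with any $y$ satisfying $H(x,y)$.

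This uses $2k+O(\log k)$ letters. Model-preserving translations of size $c^n\,\mathrm{poly}(n,|T|)$ with $c<\sqrt2$ would therefore give, for every $H$, circuits for $\exists y\,H$ of size $2^{(1-\delta)k}\,\mathrm{poly}(k,|H|)$ with a fixed $\delta>0$. They would beat both the table of all $x$ and the search over all $y$.

## 4. Preserving Equivalence

The circuit of Theorem 1 shares intermediate results, and a formula over the original alphabet cannot name them. We now show that the base changes to the golden ratio for local formulae.

**Theorem 3** *If $T$ is a formula of size $s$, then $CIRC(T;P;Z)$ is equivalent to a formula over $L$ of size $O(n(s+n)\varphi^n)$. Written with $T$-gates, this formula is local and has size $O^*(\varphi^n)$.*

*Proof.* For interpretations $M$ and $W$ let
$$M[W]=(M\cap W\cap P)\cup(M\cap Q)\cup(W\cap Z).$$
Say that $W$ *serves* a pair $N\prec M$ if $M[W]=N$ or $N\preceq W\prec M$.

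Choose $W$ at random, including independently each letter of $P$ with probability $1/\varphi$ and each other letter with probability $1/2$. Recall that $1-1/\varphi=1/\varphi^2$. Given $N\prec M$, put
$$a=|N\cap P|,\qquad b=|P\setminus M|,\qquad c=|(M\setminus N)\cap P|\ge1 .$$
Then
$$\Pr[M[W]=N]=\varphi^{-a-2c}\,2^{-|Z|},\qquad\Pr[N\preceq W\prec M]\ge\varphi^{-a-2b-2}\,2^{-|Q|}.$$
The second bound is obtained by also excluding from $W$ one chosen letter of $(M\setminus N)\cap P$.

Since $a+b+c=|P|$ and $2<\varphi^2$, the product of the two probabilities is at least $\varphi^{-2n-2}$. Hence $W$ serves the pair with probability at least $\varphi^{-n-1}$. There are at most $4^n$ pairs, so some family $\mathcal W$ of at most $\lceil2n\varphi^{n+1}\rceil$ interpretations serves them all.

Let $F$ express the following conditions on $M$:

1. $M\models T$.
2. For each $W\in\mathcal W$, if $M[W]\models T$ then $M\cap P\subseteq W$.
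3. For each non-void $W\in\mathcal W$, it is not the case that $W\prec M$.

The condition $M[W]\models T$ is expressed by replacing some letters of $T$ with constants. This gives the size bound and locality. Every minimal model satisfies the three conditions. If $M$ is a model with a smaller model $N$, then a $W$ serving this pair violates condition 2 or 3. ∎

For the lower bound we construct about $\varphi^n$ models, each of which can be made non-minimal by exactly one hidden subset.

Let $b=\lceil\sqrt n\,\rceil$ and $k=\lfloor n/b\rfloor$. Take disjoint blocks $L_1,\dots,L_k$ of $b$ letters. The sum $\sum_c\binom{b-c}{c}$ is a Fibonacci number and is at least $\varphi^{b-1}$. We can therefore fix $c\ge1$ such that
$$m=\binom{b-c}{c}\ge\varphi^{b-1}/b,\qquad\text{and hence}\qquad m^k\ge\varphi^n2^{-O(\sqrt n\log n)}.$$

A *sequence* of length $j\le k$ is a tuple $\beta=(B_1,\dots,B_j)$, where $B_i$ is a $c$-subset of $L_i$. Its prefix of length $i$ is $\beta|i$. For every sequence $\alpha$ of length $j<k$, choose independently a uniform $c$-subset $C_\alpha$ of $L_{j+1}$.

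A sequence $\beta$ is *admissible* if $B_i\cap C_{\beta|(i-1)}=\emptyset$ for all $i$. A *leaf* is an admissible sequence of length $k$. There are exactly $m^k$ leaves. For any sequence of length $k$ define
$$M_\beta=\bigcup_{i=1}^k(L_i\setminus B_i),\qquad N_\beta=M_\beta\setminus\bigcup_{i=1}^kC_{\beta|(i-1)}.$$

**Lemma 3** *If $\beta$ and $\beta'$ are distinct leaves, then $N_\beta\subsetneq M_\beta$ and $N_{\beta'}\not\subseteq M_\beta$. In particular, $M_{\beta'}\not\subseteq M_\beta$.*

*Proof.* The first claim follows from admissibility and $c\ge1$. Let $i$ be the first position at which the leaves differ, and take $p\in B_i\setminus B'_i$. By admissibility, $p\notin C_{\beta|(i-1)}=C_{\beta'|(i-1)}$. Thus $p\in N_{\beta'}\setminus M_\beta$. ∎

The next lemma says that no fixed rule predicts many of the hidden subsets.

**Lemma 4** *Let $\sigma$ be a fixed map on interpretations, and let $h(\sigma)$ count the leaves with $\sigma(M_\beta)=N_\beta$. For every $\lambda>0$,*
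$$\Pr[h(\sigma)\ge\lambda m(k+1)]\le e^{1-\lambda}.$$

*Proof.* Let $q=\binom bc$. Call a sequence $\beta$ of length $k$ *$j$-good* if $\beta|j$ is admissible and
$$(M_\beta\setminus\sigma(M_\beta))\cap L_i=C_{\beta|(i-1)}\quad\text{for all }i\le j.$$
Let $\mu_j$ be the number of $j$-good sequences divided by $q^{k-j}$. Then $\mu_0=1$ and $\mu_k\ge h(\sigma)$.

Condition on the sets $C_\alpha$ with $\alpha$ shorter than $j$. This determines $\mu_j$. For an admissible $\alpha$ of length $j$, let $w_\alpha$ and $Y_\alpha$ be the contributions of its extensions to $\mu_j$ and $\mu_{j+1}$, respectively. Three facts hold.

- Each $Y_\alpha$ depends only on $C_\alpha$, so these variables are independent.
- We have $0\le Y_\alpha\le m$, because $\alpha$ has $m$ admissible extensions of length $j+1$, each contributing at most 1.
- We have $E[Y_\alpha]\le w_\alpha$, because a $j$-good sequence remains good with probability at most $1/q$, and its weight is then multiplied by $q$.

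By convexity, $E[\exp(uY_\alpha/m)]\le\exp((e^u-1)w_\alpha/m)$ for $u\ge0$. Take $u=1/(j+2)$, for which $e^u-1\le1/(j+1)$. Multiplying over $\alpha$ and removing the conditioning gives
$$E\left[\exp\frac{\mu_{j+1}}{m(j+2)}\right]\le E\left[\exp\frac{\mu_j}{m(j+1)}\right].$$
Hence $E[\exp(\mu_k/(m(k+1)))]\le e$, and Markov's inequality applies. ∎

**Theorem 4** *There is a Boolean function $T$ such that every local black-box formula equivalent to $CIRC(T)$ has size at least $\varphi^n2^{-O(\sqrt n\log n)}$.*

*Proof.* In the *blind evaluation* of a formula on input $M$, each $T$-gate returns true iff its argument equals $M$. This evaluation does not depend on $T$. Under it, every $n$-tuple of formulae defines a map $\sigma$ on interpretations.

Writing formulae in prefix notation shows that at most $(n+6)^\ell$ tuples have total size $\ell$. Apply Lemma 4 with $\lambda=\ell\ln(8(n+6))$. Since $\sum_{\ell\ge1}e\,8^{-\ell}<1$, we can fix the sets $C_\alpha$ so that every tuple, of any total size $\ell$, satisfies

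$$h(\sigma)\le\Lambda\ell,\qquad\text{where }\Lambda=m(k+1)\ln(8(n+6))=2^{O(\sqrt n)}. \tag{4}$$

Let $F$ be a formula of size $S\le S_0=m^k/(8n\Lambda)$. A $T$-gate of $F$ *exposes* a leaf $\beta$ if it receives $N_\beta$ in the blind evaluation on $M_\beta$.

For a given $T$-gate, set aside one largest argument and let $\ell\ge1$ be the total size of the others. Replacing the largest argument by true or by false gives two tuples of size $\ell+1$. By (4), the gate exposes at most $2\Lambda(\ell+1)\le4\Lambda\ell$ leaves.

A node of $F$ is counted in $\ell$ for at most $\log_2S$ gates, because at each such gate the size of the subformula containing the node at least doubles. The number of exposed leaves is therefore at most
$$4\Lambda S\log_2S\le m^k/2 .$$

Now choose a uniformly random set $J$ of leaves. Let the models of $T$ be the sets $M_\beta$ for all leaves and the sets $N_\beta$ for $\beta\in J$. By Lemma 3, $M_\beta$ is minimal iff $\beta\notin J$.

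Suppose that $F$ is local and correct for this $T$, and let $\beta$ be unexposed. We show by induction on subformulae that the true and blind evaluations on $M_\beta$ agree. At a $T$-gate, both supply the same argument $N$. Locality gives $N\subseteq M_\beta$, and $N\ne N_\beta$ because $\beta$ is unexposed. By Lemma 3, $T(N)$ is true iff $N=M_\beta$, as in the blind evaluation.

Thus the blind values of $F$, which do not depend on $J$, determine whether $\beta\in J$ for a fixed set of at least $m^k/2$ leaves. This happens with probability at most $2^{-m^k/2}$. There are at most $(n+7)^{S_0}<2^{m^k/2}$ formulae of size at most $S_0$, so some $J$ defeats them all. ∎

Theorems 1 and 4 both concern local constructions. Among these, the reductions of Cadoli et al. (2000) are therefore exponentially more economical than those of Gogic et al. (1995).

## 5. Preserving Theorems

By Lemma 1, a theorem-preserving translation may guess. A guess can show that a set is not void. If we also store how many sets in a group are not void, guesses can identify the void ones as well.

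**Lemma 5** *Let $Y_1,Y_2$ be disjoint subsets of $L$. Let $\mathcal P$ be a family of subsets of $Y_1\cup Y_2$ recognized by a nondeterministic circuit of size $S$, and let $\mathcal W$ be a family of subsets of $Y_2$. There is a nondeterministic circuit of size $O^*(2^{|Y_1|}+S|\mathcal W|)$ with the following property. On every input $v_1\subseteq Y_1$ it has an accepting computation, and each accepting computation marks exactly the $W\in\mathcal W$ with $v_1\cup W\in\mathcal P$.*

*Proof.* Store in a table the number of such $W$ for each $v_1$. Guess a certificate for every $W$, and mark those whose certificate is valid. Accept iff the number of marks equals the stored number. ∎

This lemma alone gives size $2^{n/2}$. The order structure of circumscription allows a further saving.

**Theorem 5** *If $T$ has size $s$, then $CIRC(T;P;Z)$ has a theorem-preserving translation of size $O^*(s\,2^{0.48n})$. With $T$-gates the size is $O^*(2^{0.48n})$.*

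*Proof.* By (1) and Lemma 1, it suffices to recognize void sets $v\subseteq X$ nondeterministically. Let $x=|X|$. We use Lemma 5 with $\mathcal P$ the family of non-void sets, whose certificates are checked with one copy of $T$.

If $|Z|\ge0.04n$, split $X$ into halves and let $\mathcal W$ contain all subsets of the second half. The size is $O^*(s2^{x/2})$, and $x/2\le0.48n$.

Assume now that $|Z|<0.04n$. Call a model $N\preceq v$ *near* if $|v\setminus N|\le0.09x$, and *far* otherwise.

Near models are detected by testing $(v\setminus D)\cup z$ for all $z\subseteq Z$ and all $D\subseteq P$ with $|D|\le0.09x$. The binary entropy of $0.09$ is less than $0.44$. Hence there are at most $2^{0.44x+|Z|}\le2^{0.48n}$ tests.

For far models, arrange $X$ in a cycle and consider its $x$ arcs of length $\ell=\lceil0.52x\rceil$. Put $d=\lceil0.09\ell\rceil$. For each arc $Y_2$, fix a family $\mathcal W$ of at most $2n2^{\ell-d}$ subsets of $Y_2$ that meets every $d$-dimensional subcube of $2^{Y_2}$. A random family works with positive probability, since there are at most $3^n$ subcubes and each is missed with probability at most $e^{-2n}$.

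Apply Lemma 5 to each arc, with $Y_1=X\setminus Y_2$ and $v_1=v\cap Y_1$. Since $|Y_1|\le0.48x$ and $\ell-d\le0.91\ell\le0.48x+1$, the total size is as claimed. Accept iff all these circuits accept, no near model is found, and no marked $W$ satisfies $v_1\cup W\preceq v$.

If $v$ is void, then so is every set $\preceq v$, and there is an accepting computation. If there is a near model, it is found. If $N$ is a far model, then by averaging some arc contains at least $d$ letters of $v\setminus N$. For that arc, some $W\in\mathcal W$ satisfies $N\cap Y_2\subseteq W\subseteq v\cap Y_2$. Then $N\preceq v_1\cup W\preceq v$, so $W$ is marked and $v$ is rejected. ∎

Together with Theorem 2, this shows that black-box translations of circumscription preserve theorems exponentially more cheaply than models, in the worst case. We do not know the optimal base, but we can bound it from below.

**Theorem 6** *Black-box theorem-preserving translations of circumscription need size $\Omega^*(2^{n/3})$ in the worst case.*

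*Proof.* Use the random $T$ of Theorem 2 with $t=\lfloor2^{n/3}\rfloor$. Fix a nondeterministic circuit with at most $t$ $T$-gates. Independently of $T$, form a set $R$ by including each row independently with probability $1/(2t)$.

Call $I\in R$ *certified* if, when $b_I$ is replaced by 0, there is an accepting computation on $I\cup V$ that evaluates $T$ in no other row of $R$. The certified rows, and a first such computation for each, depend only on $R$ and on the choices made for rows outside $R$.

If the circuit is correct, then for each certified row either $b_I=0$ or the chosen computation evaluates $T$ at $I\cup y_I$. Given $R$ and the choices outside $R$, these events are independent, and each has probability at most $1/2+t/D\le3/4$. Put $\theta=\kappa/(24t)$. The probability that the circuit is correct and at least $\theta$ rows are certified is at most $(3/4)^\theta$.

Now fix a $T$ for which the circuit is correct and at least $\kappa/3$ bits are 0. Each row with bit 0 has an accepting computation that touches at most $t$ other rows. It is therefore certified with probability at least $1/(4t)$ over $R$. The number of certified rows has expectation at least $2\theta$ and never exceeds $\kappa$. So it is at least $\theta$ with probability at least $1/(24t)$.

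Fewer than $\kappa/3$ bits are 0 with probability $e^{-\Omega(\kappa)}$. The circuit is thus correct with probability at most $24t(3/4)^\theta+e^{-\Omega(\kappa)}$. Since $\theta=\Omega(2^{n/3}/n)$, a union bound gives a $T$ that needs nondeterministic size $\Omega(2^{n/3}/n^3)$. Lemma 1 completes the proof. ∎

## 6. Applications

### 6.1 Prioritized Circumscription

A prioritized circumscription of $T$ with $k$ levels is the conjunction of $k$ ordinary circumscriptions of $T$ over the same alphabet (Lifschitz, 1985). Since $k\le n$, the size bounds of Theorems 1, 3 and 5 hold for it with one more factor $n$.

### 6.2 Belief Revision

Let $K$ be a set of formulae and $A$ a formula. Under SBR, $M$ is a model of $K*A$ if $M\models A$ and no model of $A$ satisfies a proper superset of the formulae of $K$ that $M$ satisfies. The theorems are the formulae true in all these models. A black-box translation has one kind of gate for each formula of $K\cup\{A\}$.

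**Theorem 7** *If $K$ and $A$ have total size $s$, then $K*A$ has a theorem-preserving translation of size $O^*(s\,2^{n/2})$, obtained from a black-box one of size $O^*((|K|+1)2^{n/2})$. Black-box theorem-preserving translations need size $\Omega^*(2^{n/2})$ in the worst case, even if $K$ has fewer than $2n$ formulae.*

*Proof.* The non-models of $K*A$ are recognized nondeterministically, by checking $A$ and guessing a better model of $A$. Apply Lemma 5 to the two halves of $L$, with $\mathcal W$ containing all subsets of the second half. Then apply Lemma 1.

For the lower bound let $k=n-2$, and use letters $x_1,\dots,x_k,w,a$. Choose a uniformly random function $f:\{0,1\}^{k-1}\to\{0,1\}^k$. Define
$$G_i=(w\wedge f_i(x_1,\dots,x_{k-1}))\vee(\neg w\wedge x_i),$$
$$K=\{a\vee G_i,\ a\vee\neg G_i\mid i\le k\}\cup\{a\vee w\},\qquad A=\neg a .$$
Let $M_y$ assign the string $y$ to the $x_i$ and false to $w$ and $a$. A better model of $A$ must give the same values to all $G_i$ and make $w$ true. Hence $M_y$ is a model of $K*A$ iff $y$ is outside the range of $f$. Each oracle gate reads at most one value of $f$.

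Fix a nondeterministic circuit with at most $t=\lfloor2^{n/2}\rfloor$ oracle gates. Partition the domain of $f$ into $2t$ classes, each of size at least $r=\lfloor2^{k-1}/(2t)\rfloor$. For a class $R$, let $Y_R$ be the set of $y$ such that some accepting computation on $M_y$ reads no value of $f$ on $R$. This set depends only on the values of $f$ outside $R$.

Suppose that the circuit is correct. At least half of all strings $y$ are outside the range, and each of them has an accepting computation that avoids at least half of the classes. So some $Y_R$ contains at least a quarter of all strings. Correctness also gives $f(R)\cap Y_R=\emptyset$.

For a fixed class, these two events hold together with probability at most $(3/4)^r$. The circuit is therefore correct with probability at most $2t(3/4)^r$, where $r=\Omega(2^{n/2})$. A union bound and Lemma 1 give the claim. ∎

### 6.3 Clausal Entailment

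Cadoli et al. (2000) also observe that PL has no polynomial-size theorem-preserving reduction to Horn clauses, unless the polynomial hierarchy collapses. For clausal queries, Lemma 2 limits this separation too, because the circuit $g$ can answer the query by itself.

**Corollary 1** *For every formula $T$ of size $s$, a circuit of size $O^*(s\,2^{2n/3})$ decides, given a clause over $L$, whether $T$ entails it.*

*Proof.* Tautological clauses are recognized directly. If the clause has more than $n/3$ distinct literals, test the at most $2^{2n/3}$ interpretations that falsify it.

By random choice, there are $O(n2^{n/3})$ interpretations $z_i$ such that each remaining clause is falsified by one of them. Encode $i$ by new fixed letters, minimize $L$, and put $T'(i,u)=T(z_i\mathbin\triangle u)$, with $T'$ false on unused indices. If $z_i$ falsifies the clause and $v$ is the set of letters of $L$ absent from it, then the clause is entailed iff $(i,v)$ is void for $T'$.

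The function $T'$ has $4n/3+O(\log n)$ letters. Apply Lemma 2 with $\tau=\lceil2^{2n/3}\rceil$. By locality all $T'$-gates receive the same $i$. Thus $z_i$ is selected only once, and each $T'$-gate costs $O(s+n)$. ∎

### 6.4 Discussion

Table 1 lists the bases of the exponentials for knowledge bases of polynomial size.

| Formalism | Preserving | Upper bound | Black-box lower bound |
|---|---|---|---|
| Circumscription | equivalence | $\varphi\approx1.618$ (Th. 3) | $\varphi$, for local formulae (Th. 4) |
| Circumscription | models | $\sqrt2\approx1.414$ (Th. 1) | $\sqrt2$ (Th. 2) |
| Circumscription | theorems | $2^{0.48}\approx1.395$ (Th. 5) | $2^{1/3}\approx1.260$ (Th. 6) |
| SBR | theorems | $\sqrt2$ (Th. 7) | $\sqrt2$ (Th. 7) |

Table 1: Size of translations into PL

At the polynomial scale, all four rows give the same answer. At the exponential scale, and within the restrictions shown, the first three rows are pairwise different. The last two differ as well, although circumscription and SBR are complete for the same classes. This is consistent with the classification, because polynomial-size reductions may add letters.

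## 7. Related Work and Conclusions

Several of our tools come from other areas.

The greedy list in Lemma 2 follows the cell-probe data structures for Boolean matrix-vector multiplication of Larsen and Williams (2017) and Chakraborty, Kamma, and Larsen (2018). In that model computation is free, so finding the uncovered entries costs nothing. Our additional step is (3). After the stored sets are intersected with the input, the uncovered sets can be generated level by level, as in the Apriori algorithm of Agrawal and Srikant (1994), by a circuit of nearly linear size.

The random family in Theorem 3 resembles the separating collections of Fomin, Lokshtanov, Panolan, and Saurabh (2016). The pairs $(N_\beta,L\setminus M_\beta)$ form a set-pair system in the sense of Bollobás (1965). The argument by first difference in Lemma 3 is familiar from work on Sperner capacities (Gargano, Körner, & Vaccaro, 1993).

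Lemma 5 is the standard census technique (see, e.g., Mahaney, 1982), and the upper bound of Theorem 7 is a direct use of it. The lower bounds in Theorems 2, 6 and 7 adapt arguments for oracles with advice (Yao, 1990; De, Trevisan, & Tulsiani, 2010). Our rows play the role of salts in the work of Dodis, Guo, and Katz (2017).

We have shown that the separation of circumscription from PL under model-preserving reductions cannot be raised above $O^*(2^{n/2})$ for knowledge bases of polynomial size, and that black-box translations cannot do better than this bound. Two questions remain open. The first is the optimal base for preserving the theorems of a circumscription, which for black-box translations lies between $2^{1/3}$ and $2^{0.48}$. The second is whether non-local formulae can improve on the golden ratio.

## References

Agrawal, R., & Srikant, R. (1994). Fast algorithms for mining association rules. *Proc. VLDB*.

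Batcher, K. E. (1968). Sorting networks and their applications. *Proc. AFIPS Spring Joint Computer Conference*.

Bollobás, B. (1965). On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16.

Cadoli, M., Donini, F. M., Liberatore, P., & Schaerf, M. (2000). Space efficiency of propositional knowledge representation formalisms. *JAIR*, 13, 1–31. arXiv:1106.0233.

Cadoli, M., Donini, F. M., Schaerf, M., & Silvestri, R. (1997). On compact representations of propositional circumscription. *Theoretical Computer Science*, 182, 183–202.

Chakraborty, D., Kamma, L., & Larsen, K. G. (2018). Tight cell probe bounds for succinct Boolean matrix-vector multiplication. *Proc. STOC*. arXiv:1711.04467.

De, A., Trevisan, L., & Tulsiani, M. (2010). Time space tradeoffs for attacks against one-way functions and PRGs. *Proc. CRYPTO*.

Dodis, Y., Guo, S., & Katz, J. (2017). Fixing cracks in the concrete: Random oracles with auxiliary input, revisited. *Proc. EUROCRYPT*.

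Fomin, F. V., Lokshtanov, D., Panolan, F., & Saurabh, S. (2016). Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63.

Gargano, L., Körner, J., & Vaccaro, U. (1993). Sperner capacities. *Graphs and Combinatorics*, 9.

Gogic, G., Kautz, H., Papadimitriou, C., & Selman, B. (1995). The comparative linguistics of knowledge representation. *Proc. IJCAI*.

Janota, M., Grigore, R., & Marques-Silva, J. (2010). Counterexample guided abstraction refinement algorithm for propositional circumscription. *Proc. JELIA*. arXiv:1006.5896.

Larsen, K. G., & Williams, R. (2017). Faster online matrix-vector multiplication. *Proc. SODA*.

Lee, J., & Lin, F. (2004). Loop formulas for circumscription. *Proc. AAAI*.

Lifschitz, V. (1985). Computing circumscription. *Proc. IJCAI*.

Mahaney, S. R. (1982). Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. *JCSS*, 25.

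McCarthy, J. (1980). Circumscription: A form of non-monotonic reasoning. *Artificial Intelligence*, 13, 27–39.

Pippenger, N., & Fischer, M. J. (1979). Relations among complexity measures. *Journal of the ACM*, 26.

Yao, A. C. (1990). Coherent functions and program checkers. *Proc. STOC*.
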